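\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\adeg}{\widetilde{\deg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ho}{H_{\mathrm{odd}}}

\begin{document}

\title{Tight Bounds for Approximating Every Monomial\\ on the Euclidean Ball via Poisson Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The monomial $x^n$ has approximate degree $\Theta(\sqrt n)$ on $[-1,1]$ (Newman and Rivlin, 1976), and Wang (2025) rederived the lower bound from quantum entropy estimation. We determine how far this bound can be raised in several variables, for each exponent vector separately. Let $\alpha_1,\dots,\alpha_d$ be positive integers with sum $n$, and scale $x_1^{\alpha_1}\cdots x_d^{\alpha_d}$ to have maximum $1$ on the Euclidean unit ball. For every $0<\eps\le 1/3$, its $\eps$-approximate degree on the ball is
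\[
\Theta\Bigl(\min\Bigl\{n,\ \sqrt{n\bigl(L+L^{2/3}H^{1/3}+\Ho\bigr)}\Bigr\}\Bigr),
\]
where $L=\ln(1/\eps)$, $H=\sum_i1/\alpha_i$, and $\Ho$ is the same sum over the odd exponents. The implied constants are universal. In particular, at constant error the bound $\Omega(\sqrt n)$ is tight exactly when $H=O(1)$.

The main lower bound comes from an inequality for Poisson noise whose strength varies between coordinates. This inequality also shows that a polynomial of degree $D$, bounded by $1$ on a compact convex set of any dimension, has second derivative $O(D^3)$ in root mean square, when taken at the mean of a random point of the set along the vector to that point. The exponent $3$ is optimal.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

For a real function $f$ on $A\subseteq\R^d$, let $\adeg_\eps(f,A)$ be the least total degree of a real polynomial $P$ with $|f-P|\le\eps$ throughout $A$. Monomials are the oldest test case for this quantity, and in one variable they are well understood.

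\begin{theorem}[Monomials in one variable, cf.\ \cite{NR76,SV14}]\label{thm:nr}
For every integer $n\ge1$ and $0<\eps\le1/3$,
\[
\adeg_\eps(x^n,[-1,1])=\Theta\bigl(\min\bigl\{n,\sqrt{n\ln(1/\eps)}\bigr\}\bigr).
\]
\end{theorem}

Wang \cite{Wan25} found an information-theoretic reason for the lower bound $\Omega(\sqrt n)$. An approximant of smaller degree would give a quantum estimator of Tsallis entropy that separates two distributions at Hellinger distance $O(1/\sqrt n)$ with too few queries. He asked whether this point of view can lead to new bounds in approximation theory.

In this paper, we consider monomials in any number of variables on the unit ball $\B^d$, of which $[-1,1]$ is the case $d=1$. Restricting to a diameter shows that every normalized monomial of degree $n$ inherits the bound $\Omega(\sqrt n)$. We show that it can be improved by comparing one fixed distribution with a \emph{random} one, and we construct approximants that match the improved bound for every monomial (Section~\ref{sec:intro-main}). The same argument gives a new inequality of Bernstein--Markov type (Section~\ref{sec:intro-second}).

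\subsection{The approximate degree of every monomial}\label{sec:intro-main}

Let $\alpha=(\alpha_1,\dots,\alpha_d)$ consist of positive integers. Throughout the paper,
\[
n=\sum_i\alpha_i,\qquad H=\sum_i\frac1{\alpha_i},\qquad \Ho=\sum_{i:\,\alpha_i\text{ odd}}\frac1{\alpha_i},\qquad L=\ln\frac1\eps .
\]
A monomial can be exponentially small on the whole ball, so we normalize it to have maximum $1$:
\[
m_\alpha(x)=\prod_{i=1}^d\Bigl(x_i\sqrt{n/\alpha_i}\Bigr)^{\alpha_i}.
\]

\begin{theorem}[Monomials on the ball, Theorems~\ref{thm:upper} and~\ref{thm:lower} combined]\label{thm:main}
For every $d\ge1$, every $\alpha\in\mathbb Z_{\ge1}^d$ and every $0<\eps\le1/3$,
\[
\adeg_\eps(m_\alpha,\B^d)=\Theta\Bigl(\min\Bigl\{n,\ \sqrt{n\bigl(L+L^{2/3}H^{1/3}+\Ho\bigr)}\Bigr\}\Bigr),
\]
with implied constants independent of $d$, $\alpha$ and $\eps$.
\end{theorem}

At constant error, the bound $\Omega(\sqrt n)$ thus falls short by a factor of order $1+H^{1/6}+\Ho^{1/2}$. Table~\ref{tab:examples} illustrates the dependence on both the sizes and the parities of the exponents.

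\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Monomial & Degree $n$ & Order of $\adeg_{1/3}$\\
\midrule
$x_1x_2^4x_3^9\cdots x_d^{d^2}$ & $\Theta(d^3)$ & $\sqrt n$\\
$x_1^2x_2^4x_3^6\cdots x_d^{2d}$ & $\Theta(d^2)$ & $\sqrt n\,(\log n)^{1/6}$\\
$x_1x_2^2x_3^3\cdots x_d^{d}$ & $\Theta(d^2)$ & $\sqrt{n\log n}$\\
$(x_1\cdots x_d)^k$, $k$ even & $dk$ & $\sqrt{dk}+d^{2/3}k^{1/3}$\\
$(x_1\cdots x_d)^k$, $k$ odd & $dk$ & $\sqrt{dk}+d$\\
\bottomrule
\end{tabular}
\caption{Approximate degrees on $\B^d$ after normalization, for $d\ge2$.}
\label{tab:examples}
\end{table}

On the simplex $\mathbb T^d=\{p\in\R_{\ge0}^d:\sum_ip_i\le1\}$, the normalized monomial is $\overline m_\alpha(p)=\prod_i(np_i/\alpha_i)^{\alpha_i}$. The substitution $p_i=x_i^2$ turns it into $m_{2\alpha}$. Any approximant of $m_{2\alpha}$ can be made even in each variable by averaging over signs. Hence $\adeg_\eps(m_{2\alpha},\B^d)=2\,\adeg_\eps(\overline m_\alpha,\mathbb T^d)$, which gives the following.

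\begin{corollary}[Monomials on the simplex]\label{cor:simplex}
Under the assumptions of Theorem~\ref{thm:main},
\[
\adeg_\eps(\overline m_\alpha,\mathbb T^d)=\Theta\bigl(\min\bigl\{n,\ \sqrt{nL}+\sqrt n\,H^{1/6}L^{1/3}\bigr\}\bigr).
\]
\end{corollary}

These quantities have a statistical meaning. Put $\hat p=\alpha/n$. For a probability distribution $p$, the value $\overline m_\alpha(p)=\exp(-n\,\mathrm{D}_{\mathrm{KL}}(\hat p\,\|\,p))$ is the likelihood ratio of a sample with histogram $\alpha$. Also, $nH$ is the trace of the Fisher metric $\operatorname{diag}(1/\hat p_i)$.

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
After scaling by $\sqrt n$, the monomial has $2^d$ peaks of constant width, at $(\pm\sqrt{\alpha_1},\dots,\pm\sqrt{\alpha_d})$. Polynomials of degree $D$ correspond to entire functions of exponential type $\sigma\approx D/\sqrt n$.

For the upper bound, one radial peak costs constant type, and deciding which peak is nearby costs type $\sqrt H$. When the signs do not affect the value, we can first merge coordinates, with random weights, into cells of size $b$. This lowers the second cost to $1+\sqrt H/b$ and raises the first to $\sqrt b$. The choice $b\approx H^{1/3}$ explains the exponent $1/6$. A truncated product expansion then corrects the shape of the peak to accuracy $\eps$.

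For the lower bound, we replace each $x_i^2=\alpha_i$ by a scaled Poisson variable with the same mean. This moves the point off the peak, whereas a function of small type hardly notices the change on average (Theorem~\ref{thm:poisson}). The difficulty is that every coordinate needs its own noise strength. Treating one scale of exponents at a time would, for example, miss the logarithm in the second row of Table~\ref{tab:examples}. We handle all scales together by an induction based on the maximum principle. A separate cancellation argument gives the term $\Ho$.
\end{proof}

\subsection{A dimension-free inequality for second derivatives}\label{sec:intro-second}

Let $P$ have degree $D$ and be bounded by $1$ on a convex set. Markov's inequality bounds its second derivative along a segment of the set, parametrized by $[0,1]$, by $O(D^4)$. We save a factor $D$ in root mean square when the segment starts at the mean of its random endpoint.

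\begin{theorem}[Second derivatives on convex sets, see Section~\ref{sec:second}]\label{thm:second}
Let $X$ be a random point of a compact convex set $\mathcal K\subset\R^d$, with mean $\bar x$. Let $P$ be a real polynomial of degree at most $D$ with $|P|\le1$ on $\mathcal K$, and put
\[
\Gamma=(X-\bar x)^{\mathsf T}\,\nabla^2P(\bar x)\,(X-\bar x).
\]
Then $(\E\Gamma^2)^{1/2}\le CD^3$ for a universal constant $C$. More generally,
\[
\|\Gamma\|_{L^q}\le CD^{\max\{3,\,4-2/q\}}\qquad(1\le q\le\infty).
\]
For each $q$, no smaller exponent is possible with a constant independent of $d$, $\mathcal K$ and $X$.
\end{theorem}

\subsection{Related work}

\paragraph{Multivariate monomials.}
The multivariate Chebyshev problem asks for the best approximation of a monomial of degree $n$ by polynomials of degree $n-1$. It is solved on the disc \cite{Gea73} and the triangle \cite{NX93}; see \cite{Xu04,DFJ+24} for higher dimensions. Those results do not address a large reduction in degree. We are not aware of a published version of Theorem~\ref{thm:nr} for general exponents that is uniform in the dimension.

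\paragraph{Collision lower bounds.}
On normalized histograms of maps $[d]\to[d]$, the function $\overline m_{(1,\dots,1)}$ is the indicator of bijectivity. For this exponent vector, the lower bound in Corollary~\ref{cor:simplex} therefore follows from the bound for element distinctness. That bound is due to \cite{AS04,Amb05,Kut05} for constant error and to Sherstov and Thaler \cite{ST19} for small error. Matching approximants on this finite set of inputs are given in \cite{Amb07,She18}.

Our Poisson noise is a weighted relative of Zhandry's small-range distributions \cite{Zha12}. In the notation of Theorem~\ref{thm:second}, the expectation of $P$ at the average of $N$ independent copies of $X$ is a polynomial in $1/N$ with linear coefficient $\E\Gamma/2$. Zhandry's argument thus gives $|\E\Gamma|=O(D^3)$. Theorem~\ref{thm:second} strengthens this to the $L^2$ norm, and $q=2$ is the largest exponent for which the bound survives.

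\paragraph{Techniques.}
The correspondence between polynomials and functions of exponential type goes back to Bernstein, and Poisson smoothing is the Sz\'asz--Mirakyan operator \cite{Sza50}. Our random merging follows the idea of the norm sketch of \cite{AMS99}; see \cite{CKO24} for random hashing in quantum uniformity testing. Multiplying a locally accurate approximant by a decaying factor is familiar from small-error approximation of the AND function \cite{KLS96}.

\subsection{Discussion}

Theorem~\ref{thm:main} gives the approximate degree of each monomial on the ball up to a universal factor. As in \cite{Wan25}, the lower bounds say that certain inputs are hard to tell apart. Here we prove that hardness by complex analysis, without passing through a quantum algorithm. Two questions remain open.
\begin{itemize}
\item On density matrices, the natural monomials are products of powers of the leading principal minors. Does the formula in Corollary~\ref{cor:simplex} extend to them?
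\item What are the optimal exponents in Theorem~\ref{thm:second} for derivatives of order three and higher?
\end{itemize}

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm on $\R^d$ or $\mathbb C^d$. The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are fixed. Note that $L\ge\ln3>1$.

\subsection{Entire functions of exponential type}

An entire function $G$ on $\mathbb C^d$ has \emph{type at most} $\sigma$ if $G(z)e^{-\tau\|z\|}$ is bounded for every $\tau>\sigma$. Suppose that $G_j$ has type at most $\sigma_j$. Then a finite sum of the $G_j$ has type at most $\max_j\sigma_j$, and their product has type at most $\sum_j\sigma_j$. If they depend on disjoint sets of variables, their product has type at most $(\sum_j\sigma_j^2)^{1/2}$, by Cauchy--Schwarz.

\begin{fact}[{\cite[Chapter 6]{Boa54}}]\label{fact:boas}
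Let $G$ have type at most $\sigma$, with $|G|\le M$ on $\R^d$. Then $|G(z)|\le Me^{\sigma\|\im z\|}$. If $d=1$, $G\not\equiv0$ and $z\notin\R$, then also
\begin{equation}\label{eq:poisson-integral}
\ln|G(z)|\le\sigma|\im z|+\frac{|\im z|}{\pi}\int_\R\frac{\ln|G(t)|}{|t-z|^2}\,dt.
\end{equation}
\end{fact}

The first statement for general $d$ follows from the case $d=1$ applied to $\lambda\mapsto G(x+\lambda y)$, where $z=x+iy$.

\subsection{Polynomial approximation}

\begin{lemma}[Degree versus type]\label{lem:transfer}
\leavevmode
\begin{enumerate}
\item[(i)] If $P$ is a polynomial of degree at most $D$ and $\kappa>0$, then $P\bigl(x\sin(\kappa\|x\|)/\|x\|\bigr)$ extends from $\R^d$ to an entire function of type at most $\kappa D$.
\item[(ii)] If $G$ has type at most $\sigma$ and $|G|\le2$ on $\R^d$, then its Taylor polynomial of degree $D$ has error at most $2^{1-D}e^{2\sigma R}$ on the real ball of radius $R$.
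\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the function $\sin(\kappa\sqrt w)/\sqrt w$ is entire in $w=\sum_iz_i^2$ and is at most $\kappa e^{\kappa\|z\|}$ in modulus. For (ii), Fact~\ref{fact:boas} gives $|G(\lambda x)|\le2e^{2\sigma R}$ for $|\lambda|=2$ and $\|x\|\le R$. By Cauchy's estimate, the homogeneous part of degree $k$ is at most $2^{1-k}e^{2\sigma R}$ in modulus at $x$. Sum over $k>D$.
\end{proof}

\begin{theorem}[Approximating the exponential, {\cite[Chapter 4]{SV14}}]\label{thm:exp}
For $b>0$ and $0<\delta\le1/2$, there is a polynomial of degree $O\bigl(\sqrt{\max\{b,\ln(1/\delta)\}\ln(1/\delta)}\bigr)$ within $\delta$ of $e^{-t}$ on $[0,b]$.
\end{theorem}

We also use Markov's inequality: a polynomial of degree $D$ that is bounded by $1$ on $[0,1]$ has derivative at most $2D^2$ in modulus there.

\subsection{Rescaled monomials}

Put $a_i=\sqrt{\alpha_i}\ge1$ and $a=(a_1,\dots,a_d)$, so that $\|a\|=\sqrt n$. Define
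\[
\phi_i(z)=(z/a_i)^{\alpha_i}e^{(\alpha_i-z^2)/2},\qquad f(x)=\prod_i\phi_i(x_i).
\]
Then
\begin{equation}\label{eq:m-f}
m_\alpha(x)=f(\sqrt n\,x)\,e^{-n(1-\|x\|^2)/2}.
\end{equation}
From $\ln s\le s-1$ and $\operatorname{Re}z^2=|z|^2-2(\im z)^2$, we get
\begin{equation}\label{eq:phi}
|\phi_i(z)|\le\exp\Bigl((\im z)^2-\tfrac12(|z|-a_i)^2\Bigr).
\end{equation}
In particular, $|f|\le1$ on $\R^d$, and $|m_\alpha|\le1=m_\alpha(a/\sqrt n)$ on $\B^d$.

\section{Poisson Smoothing}

In this section, we prove the inequality behind both the main lower bound (Section~\ref{sec:lower}) and Theorem~\ref{thm:second} (Section~\ref{sec:second}).

\subsection{Description of the noise}

Let $G$ be entire and even in each variable, and write $G(x)=g(x_1^2,\dots,x_d^2)$ with $g$ entire. Fix positive numbers $y_1,\dots,y_d$ and $r_1,\dots,r_d$. For real $t\ne0$, put $s_i=t^2/r_i$ and let $Z_i$ be independent Poisson variables with means $y_i/s_i$. Thus $s_iZ_i$ has mean $y_i$ and variance $y_is_i$. Define
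\[
u(t)=\E\,g(s_1Z_1,\dots,s_dZ_d).
\]

\begin{theorem}[Poisson smoothing inequality]\label{thm:poisson}
Suppose that $G$ has type at most $\sigma$ and $|G|\le1$ on $\R^d$. Then $u$ extends to an even entire function with
\begin{equation}\label{eq:u-taylor}
u(z)=g(y)+\frac{z^2}2\sum_i\frac{y_i}{r_i}\,\partial_i^2g(y)+O(z^4)\qquad(z\to0),
\end{equation}
and
\begin{equation}\label{eq:u-growth}
|u(z)|\le\exp\Bigl(\Bigl(\sigma^2+3\sum_i\frac{y_i}{r_i^2}\Bigr)|\im z|\Bigr)\qquad\text{for }|z|\le\min_ir_i.
\end{equation}
\end{theorem}

\subsection{Proof of the inequality}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Order the coordinates so that $r_1\ge\dots\ge r_d$, and put $r_0=\infty$.

\textbf{Step 1: Analytic continuation.}
The Poisson moments are
\[
\E(s_iZ_i)^k=M_{i,k}(s_i),\qquad M_{i,k}(s)=\sum_{l=0}^kS(k,l)\,y_i^ls^{k-l}=y_i^k+\binom k2y_i^{k-1}s+\cdots,
\]
where $S(k,l)\ge0$ are the Stirling numbers of the second kind. For $0\le j\le d$, let $V_j(z,w)$ be obtained from the Taylor series of $G$ by replacing $x_i^{2k}$ with $M_{i,k}(z^2/r_i)$ for $i\le j$. Here $w\in\mathbb C^{d-j}$ holds the remaining variables.

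Replacing all Taylor coefficients of $G$ by their moduli gives a series bounded by $2^de^{2\sigma\|x\|}$. This follows from Fact~\ref{fact:boas} and Cauchy's estimate on the polydisc with radii $2|x_i|$. Since Poisson variables have all exponential moments, the series for $V_j$ converges absolutely and locally uniformly. Hence $V_j$ is entire, $V_0(z,\cdot)=G$, $V_d=u$, and \eqref{eq:u-taylor} holds. The same majorant justifies Fubini's theorem in the identity
\begin{equation}\label{eq:recursion}
V_j(z,w)=\sum_{k\ge0}e^{-\mu}\frac{\mu^k}{k!}\,V_{j-1}\Bigl(z,\bigl(z\sqrt{k/r_j},\,w\bigr)\Bigr),\qquad\mu=\frac{y_jr_j}{z^2},
\end{equation}
for all complex $z\ne0$. For real $z$ and $w$, the value $V_j(z,w)$ is an average of values of $G$ at real points, so $|V_j(z,w)|\le1$.

\textbf{Step 2: The induction hypothesis.}
Let $B_j=\sigma^2+3\sum_{i\le j}y_i/r_i^2$. We claim that
\begin{equation}\label{eq:induction}
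\ln|V_j(z,w)|\le B_j\im z+\frac{\|\im w\|^2}{4\im z}\qquad\text{whenever }|z|\le r_j,\ \im z>0.
\end{equation}
For $j=0$, this follows from Fact~\ref{fact:boas} and the arithmetic--geometric mean inequality. Assume it for $j-1$.

\textbf{Step 3: The boundary arc.}
Let $z=r_je^{i\theta}$ with $0<\theta<\pi$. Then $\mu=(y_j/r_j)e^{-2i\theta}$. The new coordinate $z\sqrt{k/r_j}$ in \eqref{eq:recursion} contributes $k\sin\theta/4$ to the last term of \eqref{eq:induction}. Moreover,
\[
\sum_{k\ge0}\Bigl|e^{-\mu}\frac{\mu^k}{k!}\Bigr|e^{k\sin\theta/4}
=\exp\Bigl(\frac{y_j}{r_j}\bigl(e^{\sin\theta/4}-\cos2\theta\bigr)\Bigr)
\le\exp\Bigl(\frac{3y_j}{r_j^2}\im z\Bigr),
\]
because $e^{\sin\theta/4}-1\le\sin\theta$ and $1-\cos2\theta\le2\sin\theta$. So \eqref{eq:induction} holds for $j$ on this arc, for every $w$.

\textbf{Step 4: The interior.}
Fix $(z_0,w_0)$ with $|z_0|<r_j$ and $\im z_0>0$. The vectors $\lambda=\im w_0/\im z_0$ and $\xi=w_0-z_0\lambda$ are real. Consider the entire function
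\[
z\longmapsto V_j(z,\xi+z\lambda)\exp\bigl(i(B_j+\|\lambda\|^2/4)z\bigr).
\]
Its modulus is at most $1$ on $[-r_j,r_j]$ by Step 1, and on the upper arc by Step 3. The maximum principle bounds it by $1$ at $z_0$, which is \eqref{eq:induction} at $(z_0,w_0)$.

The case $j=d$ and the evenness of $u$ give \eqref{eq:u-growth}.
\end{proof}

\section{Upper Bounds for Approximating Monomials}

\begin{theorem}\label{thm:upper}
For every $\alpha\in\mathbb Z_{\ge1}^d$ and $0<\eps\le1/3$,
\[
\adeg_\eps(m_\alpha,\B^d)\le\min\Bigl\{n,\ C\sqrt{n(L+L^{2/3}H^{1/3}+\Ho)}\Bigr\}.
\]
\end{theorem}

We approximate $f$ by the product of a cutoff and a function that is accurate near the peaks. For $x\in\R^d$ and $S\subseteq[d]$, put
\[
t_i=|x_i|-a_i,\qquad\delta_i=\min\{1,t_i^2\},\qquad E_S=\sum_{i\in S}\delta_i,\qquad H_S=\sum_{i\in S}\frac1{\alpha_i}.
\]
The quantity $E=E_{[d]}$ measures how far $x$ is from the peaks. By \eqref{eq:phi}, $|f|\le e^{-E/2}$. All bounds involving $E_S$ refer to real $x$.

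\subsection{A cutoff of small type}

\begin{lemma}[Random merging]\label{lem:peak}
For every $S\subseteq[d]$, there is an entire function $N_S$ of $(x_i)_{i\in S}$, of type at most $C(1+H_S)^{1/6}$, such that at real points
\[
0\le N_S\le1,\qquad 1-N_S\le CE_S,\qquad N_S\le C(1+E_S)^{-1/4}.
\]
\end{lemma}

\begin{proof}
Take $N_\emptyset=1$, and assume $S\neq\emptyset$.

\textbf{Step 1: Cells.}
Let $b=\lceil(1+H_S)^{1/3}\rceil$. For each integer $l\ge0$, split $\{i\in S:2^l\le a_i<2^{l+1}\}$ into cells of size $b$ and at most one smaller nonempty cell. For each of these cells $I$, put $\beta_I=2^l$. Let $s_i$ be independent and uniform on $[-\frac12,\frac12]$. Let $J$ be the set of pairs $(I,\nu)$ with $I$ a cell and $\nu\in\{0,1\}$, and define
\[
X_{I,\nu}(x)=\Bigl(\sum_{i\in I}(1+\nu s_i)x_i^2\Bigr)^{1/2},\qquad A_{I,\nu}=X_{I,\nu}(a).
\]
Then $\frac12|I|\beta_I^2\le A_{I,\nu}^2\le6|I|\beta_I^2$. A cell of size $b$ satisfies $1/(b\beta_I^2)\le4H_I/b^2$. Therefore
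\begin{equation}\label{eq:sumA}
\sum_{j\in J}A_j^{-2}\le\frac{16H_S}{b^2}+4\sum_{l\ge0}4^{-l}\le Cb.
\end{equation}

\textbf{Step 2: Construction.}
For $w\in\mathbb C^J$, put
\[
v=w-A,\qquad q_I=\frac{2(A_{I,1}v_{I,1}-A_{I,0}v_{I,0})}{\beta_I},\qquad Q(w)=\sum_Iq_I^2+\sum_{j\in J}v_j^2.
\]
Note that $|Q(w)|\le Cb\|w-A\|^2$. The entire function $F(Q)=\sin^2(\sqrt Q)/Q$ satisfies $|F(Q)|\le e^{2\sqrt{|Q|}}$. For $Q\ge0$, it takes values in $[0,1]$ and satisfies $1-Q\le F(Q)\le2/(1+Q)$. Writing $\eta w$ for the coordinatewise product, define
\[
\Psi_s(w)=\sum_{\eta\in\{\pm1\}^J}F\bigl(Q(\eta w)\bigr)\prod_{j\in J}\frac{1+\sin\bigl(\pi\eta_jw_j/(2A_j)\bigr)}2,
\qquad N_S(x)=\E_s\Psi_s(X(x)).
\]
By \eqref{eq:sumA}, $\Psi_s$ has type at most $C\sqrt b$, with bounds uniform in $s$. It is even in each $w_j$, so the square roots in $X$ disappear and $N_S$ is entire. Since $\sum_j|X_j(z)|^2\le\frac52\|z\|^2$, the type of $N_S$ is at most $C\sqrt b$. For real $w$, the products in $\Psi_s$ form a probability distribution on $\eta$. Hence $0\le N_S\le1$.

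Put $\tau_i=(x_i^2-\alpha_i)/\beta_I$ for $i\in I$, and $\ell_I=\sum_{i\in I}s_i\tau_i$. Evaluate $v$ and $q$ at $w=\eta X(x)$, for any $\eta$. Subtracting the identities $w_j^2-A_j^2=2A_jv_j+v_j^2$ for $j=(I,1)$ and $j=(I,0)$ gives
\begin{equation}\label{eq:ell}
\ell_I=q_I+\frac{v_{I,1}^2-v_{I,0}^2}{\beta_I},\qquad\text{so}\qquad\|\ell-q\|\le\|v\|^2.
\end{equation}

\textbf{Step 3: Near the peaks.}
To bound $1-N_S$, we may assume $E_S<1$, so that $E_S=\sum_{i\in S}t_i^2$. Evaluate $v$ and $q$ at $w=X(x)$. The triangle inequality for the weighted norms $X_j$ gives $\|v\|^2\le3E_S$. Also $|\tau_i|\le5|t_i|$, so $\E_s\|\ell\|^2\le3E_S$. By \eqref{eq:ell}, $\E_sQ(X(x))\le CE_S$. The probability that $\eta_j=-1$ is
\[
\tfrac12\bigl(1-\cos(\pi v_j/(2A_j))\bigr)\le2v_j^2.
\]
A union bound now gives $1-N_S\le\E_s\bigl[Q(X(x))+2\|v\|^2\bigr]\le CE_S$.

\textbf{Step 4: Away from the peaks.}
We may assume $E_S\ge1$. For every $\eta$, \eqref{eq:ell} gives $1+\|\ell\|\le1+\sqrt Q+Q\le\frac32(1+Q)$. Hence
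\[
N_S\le3\,\E_s(1+\|\ell\|)^{-1}.
\]
Let $\xi$ be a standard Gaussian. We use two elementary bounds, for real $\theta$ and $\lambda\ge0$:
\[
|\E e^{i\theta s_i}|\le e^{-c\min\{1,\theta^2\}},\qquad\E e^{-\lambda\min\{1,\xi^2\}}\le(1+c\lambda)^{-1/2}.
\]
The first follows from $\E e^{i\theta s_i}=\sin(\theta/2)/(\theta/2)$. The second holds because its left side is continuous, is less than $1$ for $\lambda>0$, is $1-\Omega(\lambda)$ near $0$, and is $O(\lambda^{-1/2})$ at infinity. Since $|\tau_i|\ge|t_i|$, we obtain for $R\ge1$
\[
\E_se^{-\ell_I^2/(2R^2)}=\E_\xi\E_se^{i\xi\ell_I/R}\le\E_\xi e^{-c\min\{1,\xi^2\}E_I/R^2}\le(1+cE_I/R^2)^{-1/2}.
\]
The cells are independent, so $\E_se^{-\|\ell\|^2/(2R^2)}\le(1+cE_S/R^2)^{-1/2}$. Thus $\Pr[\|\ell\|\le R]\le CR/\sqrt{E_S}$. Taking $R=E_S^{1/4}$ gives $N_S\le CE_S^{-1/4}$.
\end{proof}

We now make the top flat and the decay fast.

\begin{lemma}[Cutoff]\label{lem:cutoff}
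There is a universal constant $C_1$ with the following property. For every integer $h\ge1$, there is an entire function $W$ of type at most $C\sqrt{h+h^{2/3}H^{1/3}}$ such that on $\R^d$
\[
0\le W\le1,\qquad1-W\le(C_1E/h)^h,\qquad W\le(C_1h/E)^{h/4}.
\]
\end{lemma}

\begin{proof}
Assign each coordinate independently and uniformly to one of $2h$ groups $S_1,\dots,S_{2h}$. Then toss $2h$ independent coins, where coin $l$ shows heads with probability $N_{S_l}(x)$. Let $W(x)$ be the overall probability of at least $h$ heads.

For a fixed partition, this probability is multilinear in the functions $N_{S_l}$, which depend on disjoint sets of variables. By concavity, its squared type is at most
\[
C\sum_l(1+H_{S_l})^{1/3}\le C(h+h^{2/3}H^{1/3}).
\]
Failure requires at least $h$ tails, which has probability at most $\bigl(\sum_l(1-N_{S_l})\bigr)^h/h!\le(CE/h)^h$.

For the last bound, a union bound over sets of $h$ coins and Jensen's inequality give
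\[
W\le C^h\Bigl(\E\prod_{l=1}^h(1+E_{S_l})^{-1}\Bigr)^{1/4}.
\]
For $\theta\in[0,1)^h$, the inequality $(1-\theta_l)^{\delta_i}\le1-\theta_l\delta_i$ implies
\[
\E\prod_{l=1}^h(1-\theta_l)^{E_{S_l}}\le\prod_{i=1}^d\Bigl(1-\frac{\delta_i}{2h}\sum_{l=1}^h\theta_l\Bigr)\le\exp\Bigl(-\frac E{2h}\sum_{l=1}^h\theta_l\Bigr).
\]
Integrating over $\theta$ yields $\E\prod_{l\le h}(1+E_{S_l})^{-1}\le(2h/E)^h$.
\end{proof}

\subsection{Approximation near the peaks}

Let $\chi_i(x)=1$ if $\alpha_i$ is even, and $\chi_i(x)=\sin(\pi x/(2a_i))$ if $\alpha_i$ is odd.

\begin{lemma}[Expansion in one variable]\label{lem:onedim}
On $\R$, we can write $\phi_i=\chi_i+\sum_{r\ge1}g_{i,r}$, where $g_{i,r}$ is real on $\R$, has type at most $3\sqrt r$, and satisfies $|g_{i,r}(x_i)|\le Ce^{-r}\delta_i$.
\end{lemma}

\begin{proof}
We drop the index $i$. By \eqref{eq:phi}, $\int_\R|\phi(x+iy)|\,dx\le C(1+|y|)e^{y^2}$. To see this, treat $|x|\le|y|$ trivially, and use $|x+iy|$ as the variable of integration elsewhere. Shifting the contour in the Fourier transform to $y=-\xi/2$ gives
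\[
|\widehat\phi(\xi)|\le C(1+|\xi|)e^{-\xi^2/4}.
\]
For $r\ge1$, let $R_r$ be the part of the Fourier integral of $\phi$ with $|\xi|>3\sqrt r$. Then $R_r$, $R_r'$ and $R_r''$ are bounded by $Ce^{-r}$, and $\phi-R_r$ has type at most $3\sqrt r$. Put
\[
\widetilde R_r(x)=R_r(x)-\sum_{\eta=\pm1}\frac{1+\eta\sin(\pi x/(2a))}2\bigl(R_r(\eta a)+R_r'(\eta a)\sin(x-\eta a)\bigr).
\]
The subtracted sum has type at most $1+\pi/2<3$, so $\phi-\widetilde R_r$ still has type at most $3\sqrt r$. Also put $\widetilde R_0=\phi-\chi$.

For every $r\ge0$, both $\widetilde R_r$ and $\widetilde R_r'$ vanish at $\pm a$, and $|\widetilde R_r|,|\widetilde R_r''|\le Ce^{-r}$. Taylor's theorem gives $|\widetilde R_r|\le Ce^{-r}\delta$. Take $g_r=\widetilde R_{r-1}-\widetilde R_r$.
\end{proof}

\begin{lemma}[Truncated product]\label{lem:local}
There is a universal constant $C_2$ with the following property. For every integer $k\ge1$, there is an entire function $f_k$, real on $\R^d$ and of type at most $C\sqrt{k+\Ho}$, such that
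\[
|f-f_k|\le2^{-k}e^{2C_2E},\qquad|f_k|\le\mu^{-k}e^{C_2\mu E}\quad\text{for all }0<\mu\le1.
\]
\end{lemma}

\begin{proof}
Put $g_{i,0}=\chi_i$ and expand $f=\sum_{\mathbf r}\prod_ig_{i,r_i}(x_i)$ over $\mathbf r\in\mathbb Z_{\ge0}^d$. Let $f_k$ collect the terms with $|\mathbf r|=\sum_ir_i\le k$. Each of them has squared type at most $9k+\pi^2\Ho/4$. For $0<\lambda\le2$, Lemma~\ref{lem:onedim} gives
\[
\sum_{\mathbf r}\lambda^{|\mathbf r|}\prod_i|g_{i,r_i}(x_i)|\le\prod_i(1+C_2\lambda\delta_i)\le e^{C_2\lambda E}.
\]
Use $\lambda=2$ for the discarded terms and $\lambda=\mu$ for the retained ones.
\end{proof}

\subsection{The approximating polynomial}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound $n$ is trivial, so we may assume $L\le n$. Fix an integer constant $K\ge4eC_1C_2$. For an integer $h\ge1$, put $k=Kh$ and $G=W^{4K}f_k$. Then
\[
|f-G|\le|f|\,(1-W^{4K})+W^{4K}|f-f_k|.
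\]
The first term is at most $4K2^{-h}$ if $E\le h/(2C_1)$, and at most $e^{-h/(4C_1)}$ otherwise.

The second term is at most $(\sqrt e/2)^k$ if $E\le k/(4C_2)$. Otherwise, put $\mu=k/(4C_2E)<1$. Then
\[
|f-f_k|\le2\mu^{-k}e^{k/4},\qquad W^{4K}\le(C_1h/E)^k=(4C_1C_2\mu/K)^k\le(\mu/e)^k,
\]
so the second term is at most $2e^{-3k/4}$.

Hence $|f-G|\le Ce^{-ch}$ on $\R^d$. Choose $h=O(L)$ so that this is at most $\eps/8$. The type of $G$ is then at most $\sigma=C\sqrt{L+L^{2/3}H^{1/3}+\Ho}$.

By Lemma~\ref{lem:transfer}(ii), some real polynomial of degree $O(\sigma\sqrt n+L)=O(\sigma\sqrt n)$ is within $\eps/4$ of $f(\sqrt n\,x)$ on $\B^d$. By Theorem~\ref{thm:exp}, some polynomial of degree $O(\sqrt{nL})$ is within $\eps/4$ of $e^{-n(1-\|x\|^2)/2}$ there. Both target functions are bounded by $1$. By \eqref{eq:m-f}, the product of the two polynomials is within $\eps$ of $m_\alpha$.
\end{proof}

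\section{Lower Bounds for Approximating Monomials}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\alpha\in\mathbb Z_{\ge1}^d$ and $0<\eps\le1/3$,
\[
\adeg_\eps(m_\alpha,\B^d)\ge c\min\Bigl\{n,\ \sqrt{n(L+L^{2/3}H^{1/3}+\Ho)}\Bigr\}.
\]
\end{theorem}

Let $P$ have degree $D$ and be within $\eps$ of $m_\alpha$ on $\B^d$. Since $m_\alpha$ takes the values $0$ and $1$, we have $D\ge1$. Averaging $P(\eta x)\prod_i\eta_i^{\alpha_i}$ over all sign vectors $\eta$, we may assume that $P$ has the parity of $\alpha_i$ in each variable $x_i$. Put
\[
G(x)=P\Bigl(\frac x{\|x\|}\sin\frac{\pi\|x\|}{2\sqrt n}\Bigr),\qquad\sigma=\frac{\pi D}{\sqrt n}.
\]
By Lemma~\ref{lem:transfer}(i), $G$ has type at most $\sigma/2$. It has the same parities as $P$. On $\R^d$, with the convention $0/\|0\|=0$,
\begin{equation}\label{eq:G}
|G|\le\tfrac43,\qquad G(a)\ge\tfrac23,\qquad G(x)^2\le\eps^2+2\bigl|m_\alpha(x/\|x\|)\bigr|.
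\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $m_\alpha(ta/\sqrt n)=t^n$, so Theorem~\ref{thm:nr} gives $D\ge c\min\{n,\sqrt{nL}\}$. This settles the case $L>n$. For $L\le n$, it also covers the second term when $H=O(L)$ and the third when $\Ho=O(1)$. The remaining cases are Lemmas~\ref{lem:H} and~\ref{lem:odd} below.
\end{proof}

\subsection{The contribution of all exponents}

Fix $\gamma=20^{-4}$ and $C_3=128/\gamma$. We need two facts: a function that drops quickly on the real line must grow in the complex plane, and Poisson noise causes such a drop.

\begin{lemma}[A two-constants estimate]\label{lem:two}
Let $u$ be entire, $r>0$ and $B\ge0$. Suppose that $|u(0)|\ge4/9$, that $|u(z)|\le2e^B$ for $|z|\le r$, and that $|u(t)|\le2\eps^2$ for $t\in[\gamma r,r]$. Then $B\ge L$.
\end{lemma}

\begin{proof}
Rescale to $r=1$. The function $\psi(z)=2\operatorname{Re}(\gamma-z)^{1/4}$ is harmonic and nonnegative on the unit disc slit along $[\gamma,1)$. It is at least $1$ on the unit circle, and $\psi(0)=1/10$. The maximum principle gives $\ln|u|\le\ln2-2L+(B+2L)\psi$. At $z=0$, this yields $B/10\ge1.8L-\ln4.5\ge0.4L$.
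\end{proof}

\begin{lemma}[Poisson noise leaves the peak]\label{lem:noise}
Suppose that $n\ge80L$, that $0<s_i\le1$ for all $i$, and that $\sum_is_i\ge128^2L$. Let $X_i=\sqrt{s_iZ_i}$, where the $Z_i$ are independent Poisson variables with means $\alpha_i/s_i$. Then $\E\,G(X)^2\le2\eps^2$.
\end{lemma}

\begin{proof}
A Poisson variable $Z$ with mean $\mu\ge1$ has $\E(Z-\mu)^4=3\mu^2+\mu\le4\mu^2$. By the Paley--Zygmund inequality, $(Z-\mu)^2\ge\mu/2$ with probability at least $1/16$. On this event, $|\sqrt Z-\sqrt\mu|\ge1/4$. Hence \eqref{eq:phi} gives
\[
\E\phi_i(X_i)\le1-\tfrac1{16}(1-e^{-s_i/32})\le e^{-s_i/1024},
\]
and so $\E f(X)\le e^{-16L}$.

Put $w=\|X\|^2/n-1$. For $|\lambda|\le1$,
\[
\E e^{\lambda nw}=\exp\Bigl(\sum_i\frac{\alpha_i}{s_i}(e^{\lambda s_i}-1-\lambda s_i)\Bigr)\le e^{\lambda^2n}.
\]
Taking $\lambda=\pm\sqrt{5L/n}$ gives $\Pr[nw^2>20L]\le2e^{-5L}$. Outside this event, $|w|\le1/2$ and
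\[
m_\alpha(X/\|X\|)=f(X)\exp\bigl(\tfrac n2(w-\ln(1+w))\bigr)\le f(X)e^{nw^2/2}\le f(X)e^{10L}.
\]
Therefore $\E|m_\alpha(X/\|X\|)|\le3\eps^5\le\eps^2/2$, and the claim follows from \eqref{eq:G}.
\end{proof}

\begin{lemma}\label{lem:H}
If $H\ge C_3^2L$, then $D\ge c\sqrt n\,H^{1/6}L^{1/3}$.
\end{lemma}

\begin{proof}
We must show $\sigma^3\ge cL\sqrt H$, so we may assume $\sigma^3\le L\sqrt H$. Then $\zeta=\sigma/\sqrt H$ is at most $1$. The function $G^2/2$ is even in each variable, is bounded by $1$ on $\R^d$, and has type at most $\sigma$. Apply Theorem~\ref{thm:poisson} to it with
\[
y_i=\alpha_i,\qquad r_i=\alpha_i/\zeta,
\]
and let $u$ be twice the resulting function. Then $u(0)=G(a)^2\ge4/9$, and $\sum_iy_i/r_i^2=\zeta^2H=\sigma^2$.

Put $r=C_3\sqrt{L/(\zeta H)}$. We have $\zeta r^2\le1$, so $r\le1/\zeta\le\min_ir_i$. By \eqref{eq:u-growth}, $|u(z)|\le2e^{4\sigma^2r}$ for $|z|\le r$.

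For $t\in[\gamma r,r]$, the noise strengths $s_i=\zeta t^2/\alpha_i$ satisfy
\[
s_i\le\zeta r^2\le1,\qquad\sum_is_i=\zeta Ht^2\ge\gamma^2C_3^2L=128^2L.
\]
Also $n\ge H\ge80L$. So Lemma~\ref{lem:noise} gives $0\le u(t)\le2\eps^2$ on this interval. By Lemma~\ref{lem:two}, $4\sigma^2r\ge L$. Squaring and substituting $r$ and $\zeta$ gives $\sigma^3\ge L\sqrt H/(16C_3^2)$.
\end{proof}

\subsection{The contribution of odd exponents}

\begin{lemma}\label{lem:odd}
If $\Ho\ge14$, then $D\ge c\sqrt{n\Ho}$.
\end{lemma}

\begin{proof}
Let $U$ have independent coordinates, with $U_i$ uniform on $[-1/a_i,1/a_i]$ if $\alpha_i$ is odd, and $U_i=0$ otherwise. Since $\|U\|\le\sqrt{\Ho}$, the function $u(z)=\E\,G(a+zU)$ has type at most $\tau=\sigma\sqrt{\Ho}/2$.

Suppose that $\alpha_i$ is odd and $t$ is real with $|t|>\alpha_i$. Then $a_i+tU_i$ is uniform on $[a_i-h,a_i+h]$, where $h=|t|/a_i>a_i$. As $G$ is odd in $x_i$, the symmetric part $[a_i-h,h-a_i]$ contributes nothing to the expectation. The rest has probability $\alpha_i/|t|$. Removing the symmetric parts one coordinate at a time gives
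\[
|u(t)|\le\frac43\prod_{i:\,\alpha_i\text{ odd}}\min\{1,\alpha_i/|t|\}.
\]
We have $\int_{|t|>\alpha_i}t^{-2}\ln(|t|/\alpha_i)\,dt=2/\alpha_i$. Also $|t-z|^2\le4t^2$ when $|z|=1\le|t|$. So \eqref{eq:poisson-integral} gives, on the unit circle,
\[
\ln|u(z)|\le\ln\frac43+|\im z|\Bigl(\tau-\frac{\Ho}{2\pi}\Bigr).
\]
The average of the left side over the circle is at least $\ln|u(0)|\ge\ln\frac23$. Hence
\[
\tau\ge\frac{\Ho}{2\pi}-\frac\pi2\ln2\ge\frac{\Ho}{4\pi},
\]
which gives $\sigma\ge\sqrt{\Ho}/(2\pi)$.
\end{proof}

\section{Second Derivatives on Convex Sets}\label{sec:second}

In this section, we prove Theorem~\ref{thm:second}.

\subsection{Upper bounds}

Conditioning on finer and finer finite partitions of $\mathcal K$ approximates $X$ uniformly and preserves its mean. So we may assume that $X$ takes finitely many values $v_i$, with probabilities $p_i>0$. Let $\Gamma_i$ be the value of $\Gamma$ when $X=v_i$. Markov's inequality on the segment from $\bar x$ to $v_i$ gives
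\begin{equation}\label{eq:markov}
|\nabla P(\bar x)\cdot(v_i-\bar x)|\le2D^2,\qquad|\Gamma_i|\le4D^4.
\end{equation}
With $F(s)=\sin^2(\sqrt s)/s$ as before, define
\[
g(y)=P\Bigl(\bar x+F\Bigl(\sum_jy_j\Bigr)\sum_iy_i(v_i-\bar x)\Bigr).
\]
For $y\ge0$, the argument of $P$ lies in $\mathcal K$, because $0\le sF(s)\le1$ for $s\ge0$. So $G(x)=g(x_1^2,x_2^2,\dots)$ is bounded by $1$ at real points. By Lemma~\ref{lem:transfer}(i), it has type at most $2D$.

Let $\mathbf e_i$ be the $i$th coordinate vector. Since $\sum_jp_j(v_j-\bar x)=0$, we have $g(p+t\mathbf e_i)=P\bigl(\bar x+tF(1+t)(v_i-\bar x)\bigr)$. Therefore
\begin{equation}\label{eq:omega}
\omega_i:=\partial_i^2g(p)=F(1)^2\,\Gamma_i+2F'(1)\,\nabla P(\bar x)\cdot(v_i-\bar x).
\end{equation}
In particular, $|\omega_i|\le C_4D^4$ for a universal constant $C_4\ge1$.

Let $I$ be either $\{i:\omega_i>0\}$ or $\{i:\omega_i<0\}$, and put $\Sigma=\sum_{i\in I}p_i\omega_i^2$. We show that $\Sigma\le CD^6$, and may assume $\Sigma\ge D^6$. Fix $x_i=\sqrt{p_i}$ for $i\notin I$. Apply Theorem~\ref{thm:poisson} in the remaining variables, with
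\[
y_i=p_i,\qquad r_i=\frac{\sqrt\Sigma}{D|\omega_i|}\ge r:=\frac1{C_4D^2}.
\]
Here $\sum_{i\in I}p_i/r_i^2=D^2$, so $|u(z)|\le e^{7D^2r}\le e^7$ for $|z|\le r$. By \eqref{eq:u-taylor}, the coefficient of $z^2$ in $u$ has modulus $D\sqrt\Sigma/2$. Cauchy's estimate bounds it by $e^7C_4^2D^4$. Hence $\Sigma\le CD^6$.

Adding the two choices of $I$ and using \eqref{eq:markov} and \eqref{eq:omega} gives $\|\Gamma\|_{L^2}\le CD^3$. This covers all $q\le2$. For $q>2$, we have
\[
\|\Gamma\|_{L^q}\le\|\Gamma\|_{L^2}^{2/q}\,\|\Gamma\|_{L^\infty}^{1-2/q}\le CD^{4-2/q}.
\]

\subsection{Optimality}

Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $D\ge2$.

For $q\ge2$, take $\mathcal K=[0,1]$ and $P(x)=T_D(1-2x)$. Let $X$ be Bernoulli with mean $\bar x=1/(16D^2)$. We have $P''(0)=\frac43D^2(D^2-1)\ge D^4$, and $|P'''|\le8D^6$ on $[0,1]$. So $P''(\bar x)\ge D^4/2$, and the event $X=1$ alone gives $\|\Gamma\|_{L^q}\ge cD^{4-2/q}$.

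For $q\le2$, we use the polynomial underlying the collision algorithm of Brassard, H\o yer and Tapp \cite{BHT98}. Let $\mathcal K$ be the set of probability distributions on $[d]$, and let $X$ be a uniformly random vertex. With $k=\lfloor D/2\rfloor$, put
\[
P(p)=\sum_{i_1,\dots,i_k}p_{i_1}\cdots p_{i_k}\,T_k\Bigl(1-2\sum_{j\in\{i_1,\dots,i_k\}}p_j\Bigr).
\]
This polynomial has degree at most $D$ and is bounded by $1$ on $\mathcal K$. By symmetry, $\Gamma$ is constant. As $d\to\infty$, the polynomials $P((1-t)\bar x+t\mathbf e_1)$ converge at each $t\in[0,1]$ to
\[
1-\bigl(1-(1-t)^k\bigr)\bigl(1-T_k(1-2t)\bigr)=1-2k^3t^2+\cdots.
\]
Their degrees are bounded, so their coefficients converge as well. Thus $|\Gamma|\to4k^3=\Omega(D^3)$. This completes the proof of Theorem~\ref{thm:second}. \qed

\begin{thebibliography}{DFJ+24}

\bibitem[Amb05]{Amb05} A.~Ambainis. Polynomial degree and lower bounds in quantum complexity: Collision and element distinctness with small range. \emph{Theory Comput.}, 1:37--46, 2005.

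\bibitem[Amb07]{Amb07} A.~Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM J. Comput.}, 37(1):210--239, 2007.

\bibitem[AMS99]{AMS99} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.}, 58(1):137--147, 1999.

\bibitem[AS04]{AS04} S.~Aaronson and Y.~Shi. Quantum lower bounds for the collision and the element distinctness problems. \emph{J. ACM}, 51(4):595--605, 2004.

\bibitem[BHT98]{BHT98} G.~Brassard, P.~H\o yer, and A.~Tapp. Quantum cryptanalysis of hash and claw-free functions. In \emph{LATIN}, 1998.

\bibitem[Boa54]{Boa54} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem[CKO24]{CKO24} C.~L. Canonne, R.~Kothari, and R.~O'Donnell. Uniformity testing when you have the source code. arXiv:2411.04972, 2024.

\bibitem[DFJ+24]{DFJ+24} M.~Dressler, S.~Foucart, M.~Joldes, E.~de Klerk, J.~B. Lasserre, and Y.~Xu. Optimization-aided construction of multivariate Chebyshev polynomials. arXiv:2405.10438, 2024.

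\bibitem[Gea73]{Gea73} W.~B. Gearhart. Some Chebyshev approximations by polynomials in two variables. \emph{J. Approx. Theory}, 8:195--209, 1973.

\bibitem[KLS96]{KLS96} J.~Kahn, N.~Linial, and A.~Samorodnitsky. Inclusion-exclusion: Exact and approximate. \emph{Combinatorica}, 16(4):465--477, 1996.

\bibitem[Kut05]{Kut05} S.~Kutin. Quantum lower bound for the collision problem with small range. \emph{Theory Comput.}, 1:29--36, 2005.

\bibitem[NR76]{NR76} D.~J. Newman and T.~J. Rivlin. Approximation of monomials by lower degree polynomials. \emph{Aequationes Math.}, 14:451--455, 1976.

\bibitem[NX93]{NX93} D.~J. Newman and Y.~Xu. Tchebycheff polynomials on a triangular region. \emph{Constr. Approx.}, 9:543--546, 1993.

\bibitem[She18]{She18} A.~A. Sherstov. Algorithmic polynomials. In \emph{STOC}, 2018.

\bibitem[ST19]{ST19} A.~A. Sherstov and J.~Thaler. Vanishing-error approximate degree and QMA complexity. arXiv:1909.07498, 2019.

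\bibitem[SV14]{SV14} S.~Sachdeva and N.~K. Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.}, 9(2):125--210, 2014.

\bibitem[Sz\'a50]{Sza50} O.~Sz\'asz. Generalization of S.~Bernstein's polynomials to the infinite interval. \emph{J. Res. Nat. Bur. Standards}, 45:239--245, 1950.

\bibitem[Wan25]{Wan25} Q.~Wang. Information-theoretic lower bounds for approximating monomials via optimal quantum Tsallis entropy estimation. arXiv preprint, September 2025.

\bibitem[Xu04]{Xu04} Y.~Xu. On polynomials of least deviation from zero in several variables. \emph{Experiment. Math.}, 13(1):103--113, 2004.

\bibitem[Zha12]{Zha12} M.~Zhandry. How to construct quantum random functions. In \emph{FOCS}, 2012.

\end{thebibliography}

\end{document}
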